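# Turnpikes, Oscillations and an Index Formula for the Zero-Sum Game of Two Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players control independent finite Markov chains, irreducible and aperiodic under every stationary strategy, and each observes only his own chain. The stationary saddle-point of the zero-sum average payoff game is assumed to be unique. We ask whether optimal play in long games approaches it. It does so exponentially fast, uniformly in the initial laws and in bounded terminal rewards, if and only if an explicit rational function has no zero on the unit circle. For fixed chains this holds for almost all payoffs. It fails on an open subset of the symmetric games with three states and three actions. There, from deterministic initial states, optimal play keeps a fixed distance from the stationary saddle-point at every stage, and it has no limit for any discount factor near one. When there is no zero on the circle and the discount factor is near one, the winding number of the function is exactly the defect in the Bohnenblust–Karlin–Shapley relation between the players' numbers of randomizations.

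**Keywords:** Zero-sum stochastic game; controlled Markov chains; turnpike; Toeplitz operator; winding number.

## 1 Introduction

When each player controls his own Markov chain, the long-run average game reduces to a bilinear game on two polytopes of occupation measures. Poznyak and Najim [17] proposed an adaptive procedure for finding its saddle-point, and later work on independent chains also concentrates on stationary equilibria [1], [7]. In a finite or discounted game, however, optimal strategies depend on time. A statement that they stay near the stationary solution is called a *turnpike theorem*. The turnpike theorems for games known to us rest on one of two mechanisms. With a public state, mixing makes the Shapley operator a contraction [13]. In linear-quadratic games [18] and mean field games [6], [9], [11], one uses strict convexity. Oscillating equilibria are known for non-monotone mean field games [5]. The game of [17] is monotone, but with private states neither mechanism applies to it.

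We determine when its stationary saddle-point is a turnpike, assuming that it is unique and that the chains are ergodic. Theorem 7 gives a necessary and sufficient condition, and Theorem 8 shows that the condition holds for almost all payoffs. Theorem 10 shows that it fails robustly among symmetric games, even with positive transition probabilities. In those games the total value of the $n$-stage game can oscillate forever, which mixing excludes when the state is public. Theorem 11 shows that, when the condition holds and the players are patient, a winding number decides which of them randomizes more.

Several tools are borrowed. Forcing optimal paths onto a face and studying a linear difference equation there is McKenzie's method in growth theory [15]. Identity (7) is a form of the Lasry–Lions identity [14]. Winding numbers count the solutions of linear rational expectations models [16] and the boundary modes of isostatic lattices [12], and Theorem 11 is an analogue for optimal strategies.

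## 2 System Description

We use the following notation, where $k=1,2$ and $k'=3-k$.

- $X_k$ is the finite state set of player $k$, and $Z_k$ is his finite set of state–action pairs $(i,l)$. Every state has at least one action.
- $\pi^{k,l}_{ij}$ are his transition probabilities. For $c\in\mathbb R^{Z_k}$,
$$(A_kc)(i)=\sum_l c(i,l),\qquad (B_kc)(j)=\sum_{i,l}\pi^{k,l}_{ij}c(i,l).$$
- $V$ is the $Z_1\times Z_2$ matrix of expected payoffs to player 1. Put $V_1=V$ and $V_2=-V^T$, so that both players maximize.
- $\mathbb R^X_0$ is the space of vectors with zero sum, and $|\cdot|$ is the $\ell^1$ norm.

The data are known to both players. We assume throughout:

**(A1)** *Under every stationary strategy, each chain is irreducible and aperiodic.*

A player observes only his own states and actions, as in [1]. Strategies in [17] may formally depend on the joint past. We exclude this, so that the product formula for the payoff used in [17] is exact.

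The laws $c^k_t$ of the state–action pair of player $k$ at stages $t=0,1,\dots$ form a *flow* from his initial law $p^k_0$:
$$c^k_t\ge0,\qquad A_kc^k_t=p^k_t,\qquad B_kc^k_t=p^k_{t+1}.$$
Every flow is realized by the action probabilities $c^k_t(i,l)/p^k_t(i)$. The game with horizon $n$ and discount factor $\beta\in(0,1]$ has payoff
$$\Phi(c^1,c^2)=\sum_{t<n}\beta^t\langle c^1_t,Vc^2_t\rangle+\beta^n\big(\langle f^1,p^1_n\rangle-\langle f^2,p^2_n\rangle\big).$$
The terminal rewards $f^k\in\mathbb R^{X_k}_0$ are zero unless stated otherwise. We allow $n=\infty$ if $\beta<1$. Saddle-points exist by the minimax theorem. The value for $\beta=1$ and $f=0$ is denoted by $W_n$.

**Definition 1** *An **orbit** is a pair of flows, together with multipliers $h^k_t\in\mathbb R^{X_k}_0$ and $\gamma^k_t\in\mathbb R$, whose slacks*
$$s^k_t:=\gamma^k_t\mathbf 1+A_k^Th^k_t-\beta B_k^Th^k_{t+1}-V_kc^{k'}_t \tag{1}$$
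*satisfy $s^k_t\ge0$ and $\langle c^k_t,s^k_t\rangle=0$ for all $k$ and $t<n$.*

For any flow $\tilde c$ of player $k$, summation of (1) gives
$$\sum_{t<n}\beta^t\langle\tilde c_t,V_kc^{k'}_t\rangle+\beta^n\langle\tilde p_n,h^k_n\rangle=\langle p^k_0,h^k_0\rangle+\sum_{t<n}\beta^t\big(\gamma^k_t-\langle\tilde c_t,s^k_t\rangle\big). \tag{2}$$
Hence a finite orbit is a saddle-point for the terminal rewards $f^k=h^k_n$. The converse is dynamic programming.

**Lemma 2** *Let $|f^k|\le F$. For every flow $c^{k'}$ there are multipliers with $s^k_t\ge0$, and with $h^k_n=f^k$ if $n<\infty$, such that the best replies to $c^{k'}$ are exactly the flows carried by the zeros of $s^k$. These multipliers are bounded by a constant depending only on the chains, $V$ and $F$.*

**Proof:** Let $\psi_t$ be the Bellman functions of player $k$. Take $h^k_t=\psi_t-\operatorname{mean}\psi_t$ and $\gamma^k_t=\operatorname{mean}\psi_t-\beta\operatorname{mean}\psi_{t+1}$. Then $\min_l s^k_t(i,l)=0$ for each $i$, and (2) identifies the best replies.

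By (A1), some stationary strategy has all its $L$-step transition probabilities at least $\alpha>0$. Following it for $L$ stages shows that
$$\operatorname{osc}\psi_t\le 2L\max|V|+(1-\alpha)\operatorname{osc}\psi_{t+L}.$$
This bounds $h^k_t$. Since $s^k_t$ has a zero entry, $\gamma^k_t$ is bounded too. ■

Saddle-points are always equipped with these multipliers, which make them orbits.

## 3 Problem Setting

The stationary game of [17] has payoff $\langle c^1,Vc^2\rangle$ on the polytopes $\{c\ge0:\ \mathbf 1^Tc=1,\ A_kc=B_kc\}$. Let $v$ be its value. Except in Theorems 8 and 10, where it is proved, we assume:

**(A2)** *The stationary game has a unique saddle-point $(\bar c^1,\bar c^2)$.*

Let $S_k$ be the support of $\bar c^k$. The players' problems are dual linear programs, so they have a strictly complementary pair of solutions [10]. Thus there are $\bar h^k\in\mathbb R_0^{X_k}$ such that, with $\bar\gamma^1=v=-\bar\gamma^2$,
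$$\bar s^k:=\bar\gamma^k\mathbf 1+(A_k-B_k)^T\bar h^k-V_k\bar c^{k'}\quad\text{is zero on }S_k\text{ and positive elsewhere.} \tag{3}$$

By (A1), $\bar p^k=A_k\bar c^k$ is positive. Put
$$(D_kp)(i,l)=p(i)\,\bar c^k(i,l)/\bar p^k(i),\qquad Q_k=B_kD_k.$$
Let the columns of $E_k$ be a basis of $\{w\in\mathbb R^{S_k}:A_kw=0\}$. Their number $r_k=|S_k|-|X_k|$ is the number of randomizations in the stationary strategy. The matrix $Q_k$ has spectral radius less than one on vectors with zero sum. Therefore
$$G_k(z)=\sum_{j\ge0}G_{k,j}z^j:=E_k+\sum_{j\ge1}z^jD_kQ_k^{j-1}B_kE_k$$
is a rational function, and its series converges on a disc of radius greater than one. Define
$$H(z)=G_1(z)^T\,V\,G_2(1/z). \tag{4}$$

**Lemma 3** *Let $|z|\le1$.*

*1) The columns of $G_k(z)$ are a basis of*
$$Y_k(z)=\{y\in\mathbb C^{S_k}:\ \mathbf 1^Ty=0,\ A_ky=zB_ky\}.$$

*2) A vector $u$ satisfies $u^Ty=0$ for all $y\in Y_k(z)$ if and only if $u=g\mathbf 1+(A_k-zB_k)^Te$ on $S_k$, for a scalar $g$ and a vector $e$ with zero sum. The pair $(g,e)$ is unique.*

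*3) $r_1=r_2=:r$, and $H(1)$ is invertible.*

**Proof:** Each $y\in\mathbb C^{S_k}$ is uniquely $D_km+E_ka$, where $m=A_ky$. It lies in $Y_k(z)$ exactly when $m$ has zero sum and $m=z(Q_km+B_kE_ka)$. This proves 1).

The vectors in 2) are the linear combinations of the equations defining $Y_k(z)$. They form a space of dimension $|S_k|-r_k=|X_k|$, which gives uniqueness.

For 3), suppose that $a^TH(1)=0$ with $a\ne0$ real, and put $y=G_1(1)a$. By 2), $V_2y=g\mathbf 1+(A_2-B_2)^Te$ on $S_2$. Pairing with $\bar c^2$ and using (3) gives $g=-\langle y,V\bar c^2\rangle=0$. By (3) again, the multiplier $\bar h^2+\eta e$ certifies that $\bar c^1+\eta y$ guarantees $v$ for small $\eta$. This contradicts (A2). The right kernel of $H(1)$ is trivial for the same reason. ■

**Definition 4** *Put $\Delta(z)=\det H(z)$, with $\Delta=1$ if $r=0$. The game is **resonant** if $\Delta$ has a zero on the unit circle. Otherwise its **index** $\kappa$ is the winding number of $\Delta$ along the positively oriented unit circle.*

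An infinite flow $c^k$ is called *average optimal* if
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\langle c^k_t,V_kc^{k'}_t\rangle\ge\bar\gamma^k$$
against every opposing flow. By (2) and (3), the stationary strategies are average optimal. Our problem is the converse one: *must optimal flows approach $(\bar c^1,\bar c^2)$, and how do the two players randomize on the way?*

## 4 Linearized System

Consider sequences $\xi_t=(y^k_t,e^k_t,g^k_t)_{k=1,2}$ with $y^k_t\in\mathbb R_0^{Z_k}$, $e^k_t\in\mathbb R_0^{X_k}$ and $g^k_t\in\mathbb R$. They will be the deviations of $(c^k_t,h^k_t,\gamma^k_t)$ from a constant orbit. Let
$$(\mathcal L_\beta\xi)_t=M\xi_t+N_\beta\xi_{t+1}$$
be the list, for $k=1,2$, of the three vectors
$$y^k_t\big|_{Z_k\setminus S_k},\qquad A_ky^k_{t+1}-B_ky^k_t,\qquad \big(g^k_t\mathbf 1+A_k^Te^k_t-\beta B_k^Te^k_{t+1}-V_ky^{k'}_t\big)\big|_{S_k}. \tag{5}$$
The second vector has zero sum, so $M$ and $N_\beta$ are square matrices of size $\sum_k(|Z_k|+|X_k|-1)$. The system splits into one part in $(y^2,e^1,g^1)$ and one in $(y^1,e^2,g^2)$.

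**Lemma 5** *For $|\lambda|=1$, the matrix $M+\lambda N_1$ is singular if and only if $\Delta(\lambda)=0$. In that case its kernel contains a vector with $y^2\ne0$.*

**Proof:** Substitute $\xi_t=\lambda^t\xi$ in (5). By Lemma 3, the first two vectors vanish exactly when $y^k=G_k(1/\lambda)a^k$. The third can then be made zero, by a unique choice of the $(g^k,e^k)$, exactly when $H(\lambda)a^2=0$ and $H(1/\lambda)^Ta^1=0$. Finally, $\Delta(1/\lambda)=\overline{\Delta(\lambda)}$. ■

In particular, $M+N_\beta$ is invertible for $\beta$ near one. Solving the linear equations for a constant orbit with supports $S_k$ gives a *steady state* $(\bar c_\beta,\bar h_\beta,\bar\gamma_\beta)$ within $O(1-\beta)$ of $(\bar c,\bar h,\bar\gamma)$. By (3), there is $\sigma>0$ such that, for all $\beta$ near one,
$$\bar c^k_\beta\ge\sigma\ \text{ on }S_k,\qquad \bar s^k_\beta\ge\sigma\ \text{ off }S_k. \tag{6}$$

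Let $\xi_t$ be the deviation of an orbit from this steady state, and put $\omega_t=\sum_k\langle A_ky^k_t,e^k_t\rangle$. In the sum $\sum_k\langle y^k_t,s^k_t-\bar s^k_\beta\rangle$ the payoff terms cancel, because $V_2=-V_1^T$. Complementarity and (6) then give
$$\beta\omega_{t+1}-\omega_t=\sum_k\big(\langle c^k_t,\bar s^k_\beta\rangle+\langle\bar c^k_\beta,s^k_t\rangle\big)\ \ge\ \sigma\,|(\mathcal L_\beta\xi)_t|. \tag{7}$$

**Lemma 6** *If the game is not resonant, there is $C_0>1$ such that, for all $\beta$ near one, all $a\le b$ and all sequences $\xi$,*
$$\sum_{t=a}^b|\xi_t|\le C_0\Big(|\xi_a|+|\xi_b|+\sum_{t=a}^{b-1}|(\mathcal L_\beta\xi)_t|\Big). \tag{8}$$

**Proof:** By Lemma 5, $(M+\lambda N_1)^{-1}$ is analytic near the unit circle, so its Fourier coefficients are summable. Hence $\sum|\xi_t|\le C\sum|(\mathcal L_1\xi)_t|$ for finitely supported sequences on $\mathbb Z$. The same holds for $\mathcal L_\beta$, with constant $2C$, when $\beta$ is near one. Apply this to $\xi$ cut off outside $[a,b]$. ■

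We shall also use an elementary fact. Let $C>1$, and suppose that $\sum_{u=a}^b|\xi_u|\le C(|\xi_a|+|\xi_b|)$ on all subintervals of $[t-d,t+d]$. The sums $\Sigma_j=\sum_{|u-t|\le j}|\xi_u|$ then satisfy $\Sigma_j\le C(\Sigma_j-\Sigma_{j-1})$ for $1\le j\le d$. Therefore
$$|\xi_t|\le C\,(1-1/C)^d\,\big(|\xi_{t-d}|+|\xi_{t+d}|\big). \tag{9}$$

## 5 Convergence Analysis

**Theorem 7** *Under (A1) and (A2), the following are equivalent.*

*1) The game is not resonant.*

*2) For every $F$ there are $C$ and $\theta<1$ such that every saddle-point of every undiscounted finite game, with arbitrary initial laws and $|f^k|\le F$, satisfies*
$$|c^k_t-\bar c^k|\le C\,\theta^{\min(t,\,n-t)}\qquad(t<n,\ k=1,2).$$

*3) Every average optimal flow, from any initial laws, satisfies $\frac1n\sum_{t<n}|c^k_t-\bar c^k|\to0$.*

*If they hold, then $W_n-nv$ converges geometrically. Moreover, for every $F$ there are $\beta_0<1$, $C$ and $\theta<1$ such that all saddle-points with $\beta\in[\beta_0,1]$, $|f^k|\le F$ and finite or infinite horizon satisfy*
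$$|c^k_t-\bar c^k_\beta|+|s^k_t-\bar s^k_\beta|\le C\,\theta^{\min(t,\,n-t)}. \tag{10}$$

**Proof:** *1) implies (10), and hence 2).* By Lemma 2, $\xi_t$ is bounded, so $|\omega_t|\le C|\xi_t|$. Summing (7) gives
$$\sigma\sum_{t=a}^{b-1}|(\mathcal L_\beta\xi)_t|\le C(|\xi_a|+|\xi_b|)+C(1-\beta)\sum_{t=a}^b|\xi_t|.$$
Insert this in (8). For $\beta$ near one the last term is absorbed on the left. Now (9), with $d=\min(t,n-1-t)$, gives (10).

*1) implies 3).* Let $c^1$ be any flow. Take the multipliers of player 2 from Lemma 2, for $\beta=1$ and horizon $n$. By (1), (2) and (3),
$$\sum_{t<n}\big(\langle c^1_t,\bar s^1\rangle+\langle\bar c^2,s^2_t\rangle\big)=nv+\sum_{t<n}\gamma^2_t+O(1)=nv-\min_{c^2}\Phi(c^1,c^2)+O(1).$$
Apply (8) to the deviations $(y^1,e^2,g^2)$, with the other components set to zero. By (6),
$$\sum_{t<n}|c^1_t-\bar c^1|\le C\big(nv-\min_{c^2}\Phi(c^1,c^2)\big)+C'.$$
Suppose that the left side is at least $\eta n_j$ along a sequence $n_j$, where $\eta>0$. We may assume $n_{j-1}/n_j\to0$. On $[n_{j-1},n_j)$, let player 2 use actions of zero slack for the horizon $n_j$. By (2), he comes within $O(n_{j-1})$ of his best $n_j$-stage payoff. The lower average payoff of player 1 is then at most $v-\eta/C$, so $c^1$ is not average optimal. The argument for player 2 is the same.

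*Resonance contradicts 2) and 3).* Let $\Delta(\lambda)=0$ with $|\lambda|=1$. Then $\lambda\ne1$ by Lemma 3. Take $\xi$ from Lemma 5, scaled so that $\operatorname{Re}y^2\ne0$. By (3), adding $\eta\operatorname{Re}(\lambda^t\xi)$ to $(\bar c,\bar h,\bar\gamma)$ gives an infinite orbit when $\eta$ is small.

Its truncations are saddle-points for uniformly bounded terminal rewards. Since $\sum_{t<n}\gamma^1_t=nv+O(1)$, identity (2) shows that $c^2$ is average optimal. But $|c^2_t-\bar c^2|$ is almost periodic and not identically zero, so its mean is positive.

*Convergence of the values.* Take a saddle-point for the horizon $n$, and put $\delta=\theta^{n/2}$. Insert the stage $(\bar c,\bar h,\bar\gamma)$ before stage $\lfloor n/2\rfloor$. By the bound on $\xi_t$ obtained above, the new sequence satisfies the flow equations and the inequalities $s^k_t\ge0$ up to errors $O(\delta)$ at two stages.

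Let player $k'$ use its action probabilities. His actual flow stays within $O(\delta)$ of the sequence, because stochastic matrices do not increase $\ell^1$ distances. Against this flow, all slacks of player $k$ are at least $-O(\delta)$. Applying (2) for $k=1$ and for $k=2$ gives
$$|W_{n+1}-W_n-v|\le Cn\theta^{n/2}.\qquad ■$$

**Theorem 8** *Fix two chains satisfying (A1). For Lebesgue almost every payoff matrix $V$, assumption (A2) holds and the game is not resonant.*

**Proof:** The value $v(V)$ is Lipschitz, hence differentiable almost everywhere. Every optimal $c^1$ is a subgradient at $u=0$ of the convex function $u\mapsto v(V+u\mathbf 1^T)$. So $c^1$ is unique at points of differentiability, and likewise $c^2$.

There are finitely many possible pairs of supports. Fix one with $r_1=r_2=r\ge1$. The spaces $Y_k(z)$ depend only on $S_k$. We may therefore compute $G_k$ from a fixed strategy with support $S_k$, without changing the zeros of $\Delta$ on the circle. Write $\Delta(z,V)$ for the result, and let $\nu=|Z_1||Z_2|$.

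For $|z|=1$, formula (4) maps the complex matrices $V$ linearly onto all $r\times r$ matrices. Hence $\Delta(z,\cdot)$ is an irreducible polynomial, as the determinant is. In particular, the real zeros of $\Delta(-1,\cdot)$ form a null set. For non-real $z$ on the circle we claim that
$$\mathcal N_z=\{V\text{ real}:\ \Delta(z,V)=0\ne\Delta(1,V)\}$$
has dimension at most $\nu-2$.

The points of $\mathcal N_z$ are common zeros of $\Delta(z,\cdot)$ and $\Delta(\bar z,\cdot)$. If these irreducible polynomials are not proportional, the claim follows.

Suppose that they are proportional. No nonzero translation preserves the determinant. So the translations preserving $\Delta(z,\cdot)$ form the annihilator of $Y_1(z)\otimes Y_2(\bar z)$. It follows that $Y_k(z)=Y_k(\bar z)$ for both $k$. A vector in this space satisfies $A_ky=zB_ky=\bar zB_ky$, so $A_ky=B_ky=0$. Comparing dimensions gives $Y_k(z)=Y_k(1)$. Thus $\Delta(z,\cdot)$ is a nonzero multiple of $\Delta(1,\cdot)$, and $\mathcal N_z$ is empty.

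The set $\{(z,V):V\in\mathcal N_z\}$ is semialgebraic. Its base has dimension one and its fibres have dimension at most $\nu-2$. Its projection to the payoff matrices therefore has dimension at most $\nu-1$ [2], and is null. ■

In a resonant game, almost periodic motion is the only alternative to convergence. Call a sequence of pairs a *wave* if it has the form $\bar c+\sum_\lambda\lambda^ty_\lambda$, where $\lambda$ runs over the zeros of $\Delta$ on the unit circle.

**Proposition 9** *Assume (A1) and (A2). For all $\eta>0$ and $L$ there is $C$ with the following property. For every $n$ and every saddle-point of the undiscounted $n$-stage game, the flows are within $\eta$ of some wave on $[t,t+L]$, for all but at most $C$ values of $t$.*

**Proof:** Let $\xi$ be a bounded solution of $\mathcal L_1\xi=0$ on $\mathbb Z$. By Lemma 5, its Fourier transform is a distribution carried by the finitely many zeros of $\Delta$ on the circle. Boundedness excludes derivatives of point masses, so $\xi$ defines a wave.

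By Lemma 2 and compactness, there is therefore $j>L$ such that the conclusion holds at $t$ whenever $j\le t<n-j-1$ and $\sum_{|u-t|\le j}|(\mathcal L_1\xi)_u|\le1/j$. By (7), $\sum_u|(\mathcal L_1\xi)_u|$ is bounded independently of $n$. So only boundedly many $t$ fail this test. ■

## 6 Persistent Oscillations

A game is *symmetric* if the two chains coincide and $V^T=-V$. Then $v=0$. Theorem 8 says nothing about this class, which has measure zero.

Consider the following symmetric game $\Gamma_0$. Each player is in one of three rooms $i\in\mathbb Z_3$ and names a room $l\in\mathbb Z_3$. He moves there with probability $2/3$, and to each other room with probability $1/6$. He wins 4 if he names the room his opponent now occupies. If both are in the same room, the names are also played as rock–paper–scissors for a stake of 3. Thus
$$V\big((i,l),(j,q)\big)=3\,\delta_{ij}J(l,q)+4(\delta_{lj}-\delta_{qi}),\qquad J(l,q)=\delta_{l,q+1}-\delta_{l,q-1}.$$

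**Theorem 10** *There are a neighbourhood $\mathcal U$ of $\Gamma_0$ among symmetric games, in which both payoffs and transitions vary, and constants $\delta>0$ and $\beta_1<1$, with the following properties. Every game in $\mathcal U$ has positive transition probabilities, satisfies (A2) and is resonant. For $\beta\in[\beta_1,1]$ it has a steady state $\bar c_\beta$, common to both players, with state law $\bar p_\beta$. Moreover:*

*1) For all $\beta\in[\beta_1,1]$, all horizons and all initial laws, every saddle-point satisfies*
$$\sum_k|c^k_t-\bar c_\beta|\ \ge\ \delta\min\Big\{1,\ \beta^{-t/2}\sum_k|p^k_0-\bar p_\beta|\Big\}\qquad\text{for every }t<n.$$
*For deterministic initial states the right side equals $\delta$.*

*2) If $\beta\in[\beta_1,1)$ and $(p^1_0,p^2_0)\ne(\bar p_\beta,\bar p_\beta)$, then no saddle-point $(c^1_t,c^2_t)$ of the infinite game converges as $t\to\infty$.*

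*3) For a nonempty open set of initial laws, the sequence $W_n-nv=W_n$ does not converge.*

**Proof:** We drop the index $k$ from $A,B,V$. The neighbourhood $\mathcal U$ and the interval $[\beta_1,1]$ are shrunk finitely many times. Under this convention all constants are uniform.

*Step 1: one stage with zero slacks.* Given $m',e'\in\mathbb R^3_0$, consider the square linear system
$$By=m',\qquad g\mathbf 1+A^Te-\beta B^Te'=Vy \tag{11}$$
for $y\in\mathbb R_0^9$, $e\in\mathbb R^3_0$ and $g\in\mathbb R$. Put $m=Ay$.

In $\Gamma_0$, write $y(i,l)=\frac13m(i)+\frac13a(l)+w(i,l)$, where $a$ has zero sum and $w$ has zero row and column sums. Then (11) reads $a=2m'$ and
$$g+e(i)-\tfrac\beta2e'(l)=-4a(i)+(Ja+4m)(l)+3\big(Jw(i,\cdot)\big)(l).$$
Since $J^2=-3I$ on $\mathbb R^3_0$, the unique solution has $g=0$, $w=0$ and
$$m=-\tfrac12Jm'-\tfrac\beta8e',\qquad e=-8m'. \tag{12}$$
So (11) is uniquely solvable throughout $\mathcal U$, and it defines a linear map $R:(m',e')\mapsto(m,e)$. For $\Gamma_0$ and $\beta=1$, the eigenvalues of $R$ are the four numbers $(\pm\sqrt{13}\pm\sqrt{-3})/4$, all of modulus one.

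In any symmetric game, pairing (11) with $y$ gives $\langle m,e\rangle=\beta\langle m',e'\rangle$. Thus $\beta^{-1/2}R$ preserves a nondegenerate quadratic form, and its spectrum is invariant under $\mu\mapsto1/\bar\mu$. As in the classical stability theory of Hamiltonian systems, a simple eigenvalue therefore cannot leave the unit circle under a small perturbation. Hence there is a Euclidean norm, uniformly equivalent to $|\cdot|$, for which
$$\|R\zeta\|=\sqrt\beta\,\|\zeta\|. \tag{13}$$

Since 1 is not an eigenvalue of $R$, the square system
$$\mathbf 1^Tc=1,\qquad Ac=Bc,\qquad \gamma\mathbf 1+(A-\beta B)^Th=Vc$$
has a unique solution $(\bar c_\beta,\bar h_\beta,\bar\gamma_\beta)$. In $\Gamma_0$ it is $(\frac19\mathbf 1,0,0)$, so we may assume $\bar c_\beta>\frac1{10}$. For $\beta=1$, complementary slackness with this positive solution forces every stationary optimal strategy to solve the same system. This proves (A2). The eigenvectors of $R$ and Lemma 5 show that the game is resonant.

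*Step 2: the steady state cannot be entered from outside.* For an orbit, put $m^k_t=p^k_t-\bar p_\beta$ and $e^k_t=h^k_t-\bar h_\beta$. Let $\zeta_t$ consist of the two pairs $(m^{k'}_t,e^k_t)$, with $R$ acting on each. We claim that there is $\delta_0>0$ such that
$$\|\zeta_{t+1}\|\le\delta_0\quad\Longrightarrow\quad c^1_t>0,\ c^2_t>0. \tag{14}$$
In that case the slacks at stage $t$ vanish, and $\zeta_t=R\zeta_{t+1}$.

The law $c^k_t$ is carried by the actions maximizing $(Vc^{k'}_t+\beta B^Th^k_{t+1})(i,\cdot)$, and this is a closed condition. By compactness, it suffices to show that in $\Gamma_0$ the equality $\zeta_{t+1}=0$ forces both $c^k=c^k_t$ to be uniform.

Here $h^k_{t+1}=0$, and the action marginals are uniform because $Bc^k$ is. Write $p^k=Ac^k$ and $u^k=Vc^{k'}$. Then
$$u^k(i,l)=3\big(Jc^{k'}(i,\cdot)\big)(l)+4\big(p^{k'}(l)-\tfrac13\big).$$
For each $i$ this has zero sum over $l$, so its maximum over $l$ is nonnegative. On the other hand,
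$$0=\sum_k\langle c^k,u^k\rangle=\sum_k\sum_ip^k(i)\max_lu^k(i,l).$$
Hence $u^k(i,\cdot)=0$ whenever $p^k(i)>0$.

The entries of $c^{k'}$ lie in $[0,\frac13]$, so the first term of $u^k$ is at most 1 in modulus. Thus $|p^{k'}(l)-\frac13|\le\frac14$ for all $l$. Both state laws are therefore positive, and $u^k\equiv0$. Summing over $i$ shows that $p^{k'}$ is uniform. Then $Jc^{k'}(i,\cdot)=0$ for every $i$, so $c^{k'}$ is uniform. This proves (14).

*Step 3: proof of 1).* If $\|\zeta_t\|\le\delta_0$, backward induction with (13) and (14) gives $\|\zeta_0\|=\beta^{t/2}\|\zeta_t\|$. So in all cases
$$\|\zeta_t\|\ge\min\{\delta_0,\ \beta^{-t/2}\|\zeta_0\|\}.$$
Suppose that $\sum_k|c^k_t-\bar c_\beta|\le\frac1{10}$. Then both laws are positive, and (11) holds at stage $t$. The map $(g,e,e')\mapsto g\mathbf 1+A^Te-\beta B^Te'$ is injective in $\Gamma_0$, hence uniformly so in $\mathcal U$. It follows that $\|\zeta_t\|\le C\sum_k|c^k_t-\bar c_\beta|$, which proves 1).

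*Step 4: proof of 2).* If the flows converge, so do the discounted Bellman functions, and the limit is a constant orbit. Its multipliers are bounded uniformly in the game and in $\beta$, by the proof of Lemma 2.

Every such constant orbit is positive when the game is near $\Gamma_0$ and $\beta$ is near one. Otherwise a limit of such orbits would be a stationary saddle-point of $\Gamma_0$ with a zero entry. A positive constant orbit has zero slacks, so it is the steady state. This contradicts 1).

*Step 5: proof of 3).* Let $\beta=1$. Any small $\zeta_n$ generates an orbit $\zeta_t=R^{n-t}\zeta_n$ with zero slacks. Along it,
$$\langle c^1_t,Vc^2_t\rangle=\langle c^1_t-\bar c,Vc^2_t\rangle-\langle c^2_t-\bar c,V\bar c\rangle=\Psi(\zeta_t)-\Psi(\zeta_{t+1}),$$
where $\Psi(\zeta)=\langle m^1,\bar h+e^1\rangle-\langle m^2,\bar h\rangle$.

Zero terminal rewards mean $e^k_n=-\bar h$. By (12), the block of $R$ taking $m'$ to $m$ is invertible. So when $R^n$ is near $I$ or near $R$, the initial laws determine $m^k_n$, continuously in $R^n$, and $\|\zeta_n\|\le C(|m^1_0|+|m^2_0|+|\bar h|)$. For initial laws near the uniform one, and for small $\mathcal U$, this yields a saddle-point. Hence $W_n=\Psi(R^n\zeta_n)-\Psi(\zeta_n)$ for these $n$.

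By (13), $R^{n_j}\to I$ along some sequence $n_j\to\infty$. Then $W_{n_j}\to0$ and $W_{n_j+1}\to W_1$. In $\Gamma_0$, formula (12) gives
$$W_1=-\tfrac{16}3\langle p^1_0,Jp^2_0\rangle.$$
Choose nearly uniform laws for which this is nonzero. By continuity, $W_1\ne0$ for all nearby laws and games. ■

## 7 Index Formula

In a matrix game, take the number of pure strategies that a player uses in his optimal strategies, and subtract the dimension of his optimal set. The result is the same for both players [3], [8]. In particular, at a unique saddle-point the players randomize equally. For two chains this relation acquires a correction.

Consider the infinite discounted game, and let $O_k$ be the set of optimal flows of player $k$. Let $S^k_t$ be the set of pairs used at stage $t$ by some flow in $O_k$. His *number of randomizations* at that stage is
$$r^k_t=|S^k_t|-\#\{\text{states occurring in }S^k_t\}.$$

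**Theorem 11** *Assume (A1) and (A2), and let the game be non-resonant with index $\kappa$. For all $\beta<1$ sufficiently near one, and all initial laws, the sets $O_k$ have finite dimension, $r^1_t=r^2_t=r$ for large $t$, and*
$$\sum_{t\ge0}\big(r^1_t-r^2_t\big)=\dim O_1-\dim O_2+\kappa. \tag{15}$$

We use the Gohberg–Krein theorem [4]. Let a continuous square matrix function on the unit circle have nonvanishing determinant. Consider the operator on one-sided $\ell^2$ sequences whose $(t,u)$ block is its Fourier coefficient of order $t-u$. This operator is Fredholm, and its index is minus the winding number of the determinant.

**Proof:** By (6) and (10), there is $T$ such that, at every saddle-point and every stage $t\ge T$, we have $c^k_t\ge\sigma/2$ on $S_k$ and $s^k_t\ge\sigma/2$ off $S_k$. From stage $T$ on, optimal flows therefore have support $S_k$, and best replies to optimal flows are carried by $S_k$.

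A best reply to an average of optimal flows is a best reply to each of them. By averaging finitely many optimal flows we can thus choose $c^k\in O_k$ with two properties:

(a) the support of $c^k_t$ is $S^k_t$;

(b) if a best reply to $c^k$ uses a pair at stage $t$, then every flow in $O_k$ has a best reply using that pair at stage $t$.

Let $\hat S^k_t\supseteq S^k_t$ be the set of pairs used at stage $t$ by best replies to $c^{k'}$, and define $\hat r^k_t$ from it as above. Let $\mathcal H_k$ be the Hilbert space of sequences with
$$y_t\in\mathbb R^{\hat S^k_t},\qquad A_ky_0=0,\qquad A_ky_{t+1}=B_ky_t,\qquad \sum_t\beta^t\langle y_t,y_t\rangle<\infty.$$
Let $\mathcal H^0_k$ be the subspace where $y_t=0$ for $t<T$. The slack $s^k_t$ vanishes on $\hat S^k_t$. Summing (1) therefore gives, with $W$ the value of the game,
$$\Phi(c^1+y^1,c^2+y^2)=W+\Phi(y^1,y^2)\qquad(y^k\in\mathcal H_k). \tag{16}$$
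Define $\mathcal T:\mathcal H_2\to\mathcal H_1$ by $\Phi(y^1,y^2)=\langle y^1,\mathcal Ty^2\rangle_{\mathcal H_1}$.

*Step 1: the index of $\mathcal T$.* Every possible successor state of a pair in $\hat S^k_{t-1}$ occurs in $\hat S^k_t$. So, given its predecessors, $y_t$ ranges over an affine space of dimension $\hat r^k_t$. Any segment $y_0,\dots,y_{T-1}$ can be continued by $y_t=D_kB_ky_{t-1}$. Hence $\mathcal H^0_k$ has codimension $\sum_{t<T}\hat r^k_t$.

For $t\ge T$ write $y_t=D_kA_ky_t+E_ka_t$. On $\mathcal H^0_k$ we have $y_t=\sum_{T\le u\le t}G_{k,t-u}a_u$, and $y\mapsto(\beta^{t/2}a_t)_{t\ge T}$ is an isomorphism onto $\ell^2$. In particular, bounded sequences are dense in $\mathcal H_k$.

In these coordinates, the $(t,u)$ block of $\Phi$ on $\mathcal H^0_1\times\mathcal H^0_2$ is the coefficient of $z^{t-u}$ in
$$G_1(\sqrt\beta/z)^T\,V\,G_2(\sqrt\beta\,z).$$
As $\beta\to1$, this tends to $H(1/z)$ uniformly on the circle. For $\beta$ near one the restricted operator therefore has index $\kappa$. Restoring the first $T$ stages shows that $\mathcal T$ is Fredholm, with
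$$\dim\ker\mathcal T-\dim\ker\mathcal T^*=\kappa+\sum_t(\hat r^2_t-\hat r^1_t). \tag{17}$$

*Step 2: if $y\in\mathcal H_2$ and $\Phi(\cdot,y)$ vanishes on $\mathcal H_1^0$, then $y$ is bounded.* A priori $y_t=O(\beta^{-t/2})$. For $t\ge T$ put
$$\psi_t=\sum_{j\ge0}\beta^j(Q_1^T)^jD_1^TVy_{t+j},\qquad u_t=A_1^T\psi_t-\beta B_1^T\psi_{t+1}-Vy_t.$$
Then $D_1^Tu_t=0$ by construction, and by hypothesis
$$E_1^Tu_t=-\sum_{j\ge0}\beta^jG_{1,j}^TVy_{t+j}=0.$$
So $u_t$ vanishes on $S_1$. Separating the mean of $\psi_t$ as in Lemma 2, we obtain a sequence $\xi$ with $y^2=y$, with $\xi_t=O(\beta^{-t/2})$, and with $(\mathcal L_\beta\xi)_t=0$ for $t\ge T$.

By (8) and (9) with $d=t-T$, we get $|\xi_t|=O\big((1-1/C_0)^t\beta^{-t}\big)$. This is bounded if $\beta\ge1-1/C_0$. The same argument applies with the players exchanged.

*Step 3: optimal directions.* Let $\mathcal K_k\subseteq\mathcal H_k$ be the cone on which $y_t\ge0$ at all pairs in $\hat S^k_t\setminus S^k_t$. These are finitely many constraints, and $\mathcal H^0_k\subseteq\mathcal K_k$. Suppose that $y\in\mathcal K_1$ and that $\Phi(y,\cdot)\ge0$ on $\mathcal K_2$. We claim that $c^1+\eta y\in O_1$ for small $\eta>0$.

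By Step 2, $y$ is bounded, so $c^1+\eta y$ is a flow. The slacks of player 2 change by $O(\eta)$ uniformly in $t$, and their positive entries were bounded away from zero. So each best reply $\tilde c$ to $c^1+\eta y$ is also a best reply to $c^1$. Then $\tilde c-c^2\in\mathcal K_2$, and (16) gives a payoff of at least $W$. The same holds with the players exchanged.

*Step 4: $\hat S^k_t=S^k_t$.* Suppose that $(i,l)\in\hat S^1_\tau\setminus S^1_\tau$. Let $\ell\in\mathcal H_1$ represent the functional $y\mapsto y_\tau(i,l)$. Let $\mathcal K_1^*$ be the cone generated by the vectors representing all the constraints of $\mathcal K_1$.

The cone $\mathcal T\mathcal K_2+\mathcal K_1^*$ is the sum of a finitely generated cone and the subspace $\mathcal T\mathcal H_2^0$, which is closed and has finite codimension. Hence this cone is closed.

If it does not contain $-\ell$, separation gives $y\in\mathcal K_1$ with $\Phi(y,\cdot)\ge0$ on $\mathcal K_2$ and $y_\tau(i,l)>0$. By Step 3, some optimal flow uses $(i,l)$ at stage $\tau$, a contradiction.

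If it contains $-\ell$, there is $y'\in\mathcal K_2$ such that
$$\Phi(y,y')\le-y_\tau(i,l)\le0\qquad\text{for all }y\in\mathcal K_1.$$
By Step 3, for small $\eta>0$ the flow $c^2+\eta y'$ is optimal, and each best reply $\tilde c$ to it has $\tilde c-c^1\in\mathcal K_1$. By (b), one such reply uses $(i,l)$ at stage $\tau$. By (16) that reply earns less than $W$, which is impossible. The case $k=2$ is the same.

*Step 5: conclusion.* Now $\mathcal K_k=\mathcal H_k$. By Step 3, each $y\in\ker\mathcal T^*$ gives optimal flows $c^1\pm\eta y$ for small $\eta$.

Conversely, let $c^1+y\in O_1$. Then $y\in\mathcal H_1$. For each bounded $y'\in\mathcal H_2$, both $c^2\pm\eta y'$ are flows when $\eta$ is small, so (16) forces $\Phi(y,y')=0$. By density, $y\in\ker\mathcal T^*$.

Thus $\dim O_1=\dim\ker\mathcal T^*$, and likewise $\dim O_2=\dim\ker\mathcal T$. Formula (17) becomes (15). ■

**Example 12** Player 1 has two actions in state 0 and one action in state 1. These three pairs lead to state 1 with probabilities $\frac14,\frac34,\frac12$. Player 2 has one state and chooses a sign, and the payoffs of the three pairs are $\pm(-5,-3,4)$. Then $\bar c^1=(\frac14,\frac14,\frac12)$, $\bar c^2=(\frac12,\frac12)$, and $H(z)$ is a nonzero multiple of $1+2z$. Hence $\kappa=1$.

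Let $m_t=p^1_t(1)-\frac12$, and let $q_t$ be the mean sign. The stage payoff is $q_t(8m_t+4m_{t+1})$, and
$$\sum_t(-\tfrac12)^t(8m_t+4m_{t+1})=8m_0.$$
So for $\frac12<\beta<1$ the only optimal flow of player 1 has $m_t=0$ for all $t\ge1$.

If he starts in state 0, he randomizes at every stage. The only optimal flow of player 2 is then $q_t=(-2\beta)^{-t}$, which is pure at stage 0 and mixed afterwards. Formula (15) reads $1=0-0+1$.

If he starts in state 1, neither player randomizes at stage 0. Player 2 may choose $q_1\in[-1,1]$ freely, with $q_{t+1}=-q_t/(2\beta)$ thereafter. Formula (15) reads $0=0-1+1$.
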